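# How much of SPT survives eligibility constraints? An exact answer via linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** On identical parallel machines, the Shortest Processing Time (SPT) rule minimizes total completion time using only the order of the processing times. This can be explained by a linear program (LP) with one inequality per set of jobs, which is exact for the equivalent problem with weighted unit jobs. We ask how much is lost when each job is eligible for only some of the machines. We prove that the worst-case gap of the LP, with the strongest valid right-hand sides, is exactly $\min_{x>0}(e^x-1)/x^2=1.5441\ldots$. The same number is the best possible ratio for a randomized algorithm that must assign all jobs in advance, knowing the eligibility sets but only the order of the processing times. Both lower bounds hold for nested eligibility sets. We also find the exact gap for matroid constraints and for integer powers of the completion times, and we bound it for machines of different speeds.

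*Keywords:* Scheduling; Linear programming; Eligibility constraints; Ordinal algorithms

## 1. Introduction

Suppose that $n$ jobs, all available at time 0, must be scheduled without preemption on machines of equal speed so as to minimize the sum of their completion times. Job $j$ has processing time $p_j>0$ and may run only on a machine in a nonempty *eligibility set* $\mathcal M_j$. This problem, $P|\mathcal M_j|\sum C_j$, can be solved by weighted bipartite matching [2,9]. When every job is eligible everywhere, much less is needed. The Shortest Processing Time (SPT) rule deals the sorted jobs to the machines in turn, and it is optimal although it uses only the order of the processing times.

Cho, Shmoys and Henderson [4] give a polyhedral proof of this fact. They exchange weights with processing times and describe the resulting unit-job problem by *subset inequalities*, each of which bounds the total completion time of one set of jobs. These inequalities define a supermodular polyhedron, so an optimal vertex depends only on the order of the weights. Descriptions of this type go back to Queyranne [11] and Queyranne and Schulz [12]. When they turn to eligibility constraints, Cho et al. leave the subset inequalities behind. They give a greedy rule for nested eligibility sets in which heavier jobs have larger sets, and a matching formulation for general inputs.

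We determine how far the subset inequalities are from being exact under eligibility constraints. The supremum of the ratio between the optimum and the linear programming (LP) bound is

$$\rho=\min_{x>0}\frac{e^x-1}{x^2}=1.5441\ldots$$

The worst case already occurs among the nested inputs just mentioned, where *nested* means that any two eligibility sets are disjoint or comparable.

This constant also measures the value of knowing the processing times. An algorithm is *ordinal* if it sees the eligibility sets and a sorted list of the jobs, but not the numbers $p_j$, and fixes its assignment before processing starts. Liu, Sidney and van Vliet [10] studied such algorithms for makespan. We give a polynomial-time randomized ordinal algorithm for $P|\mathcal M_j|\sum C_j$ with expected ratio $\rho$, and we show that no randomized ordinal algorithm does better. Equivalently, $\rho$ is the best factor to which one random assignment of unit jobs can approximate every member of a chain of scenarios. Bosman et al. [1] study scenarios without eligibility constraints.

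The closest earlier bound comes from sum coloring. Halldórsson, Kortsarz and Shachnai [7] concatenate colorings whose sizes grow geometrically, and DeHaan and Friggstad [5] analyze this method against a configuration LP. Applied to the vertices of our LP (Lemma 3.2), it gives an upper bound of 1.796. We know of no better upper bound in the literature and of no earlier lower bound. Our rounding borrows the logarithmic distribution of randomized doubling [3,7], but it mixes schedules of all lengths into a single fractional matching. Our lower bound is a recursive construction, analyzed through a geometric form of the matching dual in [4].

Section 2 relates ordinal algorithms to the prefixes of the job list. Section 3 determines the gap of the LP and the optimal ordinal ratio. Section 4 treats uniform machines, powers of completion times, and matroids.

## 2. Insights from the weight–processing time flip

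Let $\mathcal N=\{1,\dots,n\}$ be the set of jobs and $\mathcal M$ the set of machines, and write $[k]=\{1,\dots,k\}$. Number the jobs so that $p_1\ge\dots\ge p_n$, and put $p_{n+1}=0$.

Once an assignment $A$ of jobs to eligible machines is fixed, each machine should run its jobs in SPT order. Job $j$ then contributes $p_j$ times its position counted from the end of its machine. This is also its cost if we give it unit length and weight $w_j=p_j$ and reverse the order on every machine. Hence $P|\mathcal M_j|\sum C_j$ is equivalent to $P|\mathcal M_j,p_j=1|\sum w_jC_j$. This is the *flip* of [4], which reflects the two-dimensional Gantt chart of Eastman, Even and Isaacs [6].

Let $n_{ik}$ be the number of jobs of $[k]$ that $A$ assigns to machine $i$. Summation by parts gives

$$\operatorname{cost}(A)=\sum_{k=1}^n(p_k-p_{k+1})F_k(A),\qquad F_k(A)=\sum_{i\in\mathcal M}\frac{n_{ik}(n_{ik}+1)}2. \tag{1}$$

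For $\mathcal S\subseteq\mathcal N$, let $f(\mathcal S)$ be the minimum total completion time of the jobs in $\mathcal S$ when they have unit length and are scheduled by themselves on eligible machines. This is the cost of an optimal semi-matching [8]. Since $f([k])=\min_A F_k(A)$, every schedule costs at least

$$\sum_{k=1}^n(p_k-p_{k+1})f([k]). \tag{2}$$

Without eligibility constraints, one assignment minimizes all the $F_k$. With them, the prefixes compete. Take two machines, let jobs 1 and 2 be eligible for both, and let jobs 3 and 4 be eligible only for the first. To attain $f([2])=2$ we must separate jobs 1 and 2, while to attain $f([4])=6$ we must put both on the second machine. For $p=(2,2,1,1)$, the bound (2) is 8 and the optimum is 9.

An ordinal algorithm cannot tell which prefix matters, so it has to serve all of them.

**Lemma 2.1.** *A random assignment $A$ has expected cost at most $\alpha$ times the optimum for all $p_1\ge\dots\ge p_n>0$ if and only if $\mathbb E[F_k(A)]\le\alpha f([k])$ for every $k$.*

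**Proof.** Sufficiency follows from (1) and (2). For necessity, put $p_j=1$ for $j\le k$ and $p_j=\varepsilon$ for $j>k$. As $\varepsilon\to0$, the expected cost tends to $\mathbb E[F_k(A)]$ and the optimum tends to $f([k])$. □

## 3. The exact gap

We now work with the flipped problem, in which jobs have unit length and positive weights. Its LP is

$$\begin{aligned}\min\ &\sum_{j\in\mathcal N}w_jC_j\\ \text{s.t. }&\sum_{j\in\mathcal S}C_j\ge f(\mathcal S)\quad\text{for all }\mathcal S\subseteq\mathcal N.\end{aligned}\tag{3}$$

No right-hand side can be increased without losing validity. Without eligibility constraints, (3) is the LP of [4]. We write $\mathrm{LP}$ for its value and $\mathrm{OPT}$ for the cost of an optimal schedule. The *gap* of a class of inputs is the supremum of $\mathrm{OPT}/\mathrm{LP}$ over that class.

We first express $f$ in terms of matchings. *Slot* $k$ of a machine is its $k$th position, which ends at time $k$. For real $t\ge0$ and $\mathcal U\subseteq\mathcal M$, let $b_t(\mathcal U)=\lfloor t\rfloor|\mathcal U|$ count the slots of $\mathcal U$ that end by time $t$. Let $\delta_t(\mathcal S)$ be the least possible number of jobs of $\mathcal S$ that are unfinished at time $t$. With $\mathcal S[\mathcal U]=\{j\in\mathcal S:\mathcal M_j\subseteq\mathcal U\}$, the deficiency form of Hall's theorem [13] reads

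$$\delta_t(\mathcal S)=\max_{\mathcal U\subseteq\mathcal M}\bigl(|\mathcal S[\mathcal U]|-b_t(\mathcal U)\bigr). \tag{4}$$

Open the slots in order of time, and keep a maximum matching between $\mathcal S$ and the open slots by means of augmenting paths. An augmentation never vacates a slot. The final schedule therefore attains $\delta_t(\mathcal S)$ for all $t$ simultaneously, and

$$f(\mathcal S)=\int_0^\infty\delta_t(\mathcal S)\,dt. \tag{5}$$

**Definition 3.1.** A vector $d$ of positive *deadlines* is *admissible* if, for every $t$, the jobs with $d_j\le t$ can by themselves be completed by time $t$.

Different values of $t$ may use different schedules, so an admissible vector need not be met by any one schedule. The next lemma rests on a special case of Shapley's results on complements and substitutes in assignment problems [14]. We include a direct proof.

**Lemma 3.2.** *The function $f$ is supermodular, and every admissible vector is feasible for (3). For any numbering of the jobs, the integer vector given by $d_j=f([j])-f([j-1])$ is admissible.*

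**Proof.** We claim that for all $\mathcal S,\mathcal S'\subseteq\mathcal N$ and all $t\le t'$,

$$\delta_t(\mathcal S)+\delta_{t'}(\mathcal S')\le\delta_t(\mathcal S\cup\mathcal S')+\delta_{t'}(\mathcal S\cap\mathcal S'). \tag{6}$$

Let $\mathcal U$ and $\mathcal U'$ attain the maximum in (4) for the two terms on the left. The union of $\mathcal S[\mathcal U]$ and $\mathcal S'[\mathcal U']$ lies in $(\mathcal S\cup\mathcal S')[\mathcal U\cup\mathcal U']$, and their intersection is $(\mathcal S\cap\mathcal S')[\mathcal U\cap\mathcal U']$. Moreover,

$$b_t(\mathcal U\cup\mathcal U')+b_{t'}(\mathcal U\cap\mathcal U')\le b_t(\mathcal U)+b_{t'}(\mathcal U'), \tag{7}$$

because $b_t(\mathcal U'\setminus\mathcal U)\le b_{t'}(\mathcal U'\setminus\mathcal U)$. This proves (6). Taking $t=t'$ shows that each $\delta_t$ is supermodular, and by (5) so is $f$.

If $d$ is admissible, then $|\{j\in\mathcal S:d_j>t\}|\ge\delta_t(\mathcal S)$ for all $t$. Integrating gives $\sum_{j\in\mathcal S}d_j\ge f(\mathcal S)$.

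Now let $d_j=f([j])-f([j-1])$ and $\Delta_j(t)=\delta_t([j])-\delta_t([j-1])$. The function $\Delta_j$ is right-continuous, takes values in $\{0,1\}$, equals 1 at $t=0$, and has integral $d_j$. It is nonincreasing by (6) with $\mathcal S=[j-1]$ and $\mathcal S'=[j]$. Hence $d_j>0$, and $\Delta_j(t)=0$ exactly when $t\ge d_j$.

Fix $t$ and let $\mathcal B=\{j:d_j\le t\}$. For each $j\in\mathcal B$, supermodularity gives

$$\delta_t(\mathcal B\cap[j])-\delta_t(\mathcal B\cap[j-1])\le\Delta_j(t)=0.$$

Summing over $j\in\mathcal B$ yields $\delta_t(\mathcal B)=0$. □

We call this $d$ the *greedy vector*. It is feasible and makes the constraints for $[1],\dots,[n]$ tight. So if $w_1\ge\dots\ge w_n$ and $w_{n+1}=0$, it is optimal, and

$$\mathrm{LP}=\sum_jw_jd_j=\sum_k(w_k-w_{k+1})f([k]). \tag{8}$$

Thus the LP value is exactly the bound (2).

Let $x=1.5936\ldots$ be the minimizer in the definition of $\rho$, which is the positive root of $x=2(1-e^{-x})$, and let $R=e^x=4.9215\ldots$. Then

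$$Rx=2(R-1),\qquad\rho=\frac{R-1}{x^2}=\frac R{2x}. \tag{9}$$

The only numerical facts that we need about these constants are $1.5<x<1.6$ and $R>4.92$.

**Theorem 3.3.** *For every admissible integer vector $d$, there is a random schedule with $\mathbb E[C_j]\le\rho\,d_j$ for all $j$. In particular, $\mathrm{OPT}\le\rho\cdot\mathrm{LP}$ for every input to $P|\mathcal M_j,p_j=1|\sum w_jC_j$.*

**Proof.** For each integer $k\ge1$, fix an assignment $A_k$ of the jobs with $d_j\le k$ that puts at most $k$ jobs on each machine. For real $y\ge1$, define

$$\sigma(y)=\begin{cases}1&\text{if }y<3,\\ 2&\text{if }3\le y<3x,\\ \lfloor y/x\rfloor&\text{if }y\ge3x.\end{cases}$$

Spread job $j$ over the interval $d_j\le y\le Rd_j$ with density $1/(xy)$, which has total mass 1. Send the mass at $y$ to slot $\sigma(y)$ of machine $A_{\lfloor y\rfloor}(j)$. This machine is defined because $d_j\le\lfloor y\rfloor$.

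We first check that the result is a fractional matching. At a given $y$, at most $\lfloor y\rfloor$ jobs send mass to any one machine. Slot $k$ of that machine therefore receives at most $I_k/x$, where

$$I_k=\int_{\sigma(y)=k}\frac{\lfloor y\rfloor}y\,dy.$$

For $k\ge3$, the range of integration has length $x$, so $I_k\le x$. Since $4<3x<5$,

$$I_1=\ln2+2\ln\frac32=\ln\frac92,\qquad I_2=3\ln\frac43+4\ln\frac{3x}4=\ln\frac{3x^4}4.$$

Both $9/2$ and $3x^4/4$ are below $4.92<R$, so $I_1,I_2<x$ as well.

Next, the mean slot of job $j$ is

$$\int_{d_j}^{Rd_j}\frac{\sigma(y)}{xy}\,dy.$$

If $\sigma(y)$ is replaced by $y/x$, this becomes $(R-1)d_j/x^2=\rho\,d_j$. We show that the replacement does not decrease the integral. For $y\ge4$, we have $\sigma(y)\le y/x$ pointwise. If $d_j\le3$, the rest of the range is $[d_j,4]$, and there

$$\int_{d_j}^4\frac{\sigma(y)}y\,dy=\ln\frac{16}{3d_j}<\frac58(4-d_j)<\frac{4-d_j}x.$$

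Indeed, for $d_j=1,2,3$, the logarithm is less than $1.68$, $0.99$ and $0.58$, respectively.

The bipartite matching polytope is integral. Our fractional matching is therefore a convex combination of matchings that cover all jobs, and this is the required random schedule. The last claim follows from (8). □

The random schedule can be found in polynomial time when $d$ is the greedy vector. In that case $d_j\le n$, so the proof uses at most $4n$ slots per machine. Minimize $\alpha$ over the fractional matchings on these slots in which each job $j$ has mean slot at most $\alpha d_j$. This is a rational LP of polynomial size with value at most $\rho$, and its solution can be decomposed into matchings.

To prove that $\rho$ is best possible, we need lower bounds on $\mathrm{OPT}$. We use the dual of the matching formulation [4, Section 4.2.1]. Choose a price $u_j$ for each job, write $a^+=\max\{a,0\}$, and let

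$$v_i(t)=\max_{j:\,i\in\mathcal M_j}(u_j-w_jt)^+.$$

If job $j$ runs on machine $i$, then $w_jC_j\ge u_j-v_i(C_j)$. Jobs occupy distinct slots and $v_i$ is nonincreasing, so

$$\mathrm{OPT}\ \ge\ \sum_ju_j-\sum_i\sum_{k\ge1}v_i(k)\ \ge\ \sum_ju_j-\sum_i\int_0^\infty v_i(t)\,dt. \tag{10}$$

Geometrically, each job draws a line, and each machine is charged the area under the upper envelope of the lines of its eligible jobs.

The construction below exploits the following effect. A group of jobs that fills its machines up to time $d$ needs only a fraction $1/\kappa$ of those machines to finish by time $\kappa d$. We give the released machines to lighter jobs with later deadlines, and then repeat within each new group.

**Theorem 3.4.** *The gap of (3) for $P|\mathcal M_j,p_j=1|\sum w_jC_j$ is exactly $\rho$. This remains true for inputs in which the eligibility sets are nested and $w_j\le w_{j'}$ holds if and only if $|\mathcal M_j|\le|\mathcal M_{j'}|$.*

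**Proof.** Theorem 3.3 gives the upper bound. For the lower bound, put $c=1/x$ and $z=R/x=2\rho$. Choose an integer $h\ge1$ and rationals $1=\kappa_0<\kappa_1<\dots<\kappa_L<R$. Define

$$a_r=\frac1{\kappa_{r-1}}-\frac1{\kappa_r}\quad(1\le r\le L),\qquad\omega(\kappa)=\frac{z-c\kappa}{\kappa(z-c)}.$$

Then $\sum_ra_r\le1$, and $0<\omega(\kappa_r)<1$ for $r\ge1$.

*The input.* We build a rooted tree of depth $h$. Each node $g$ has a set of machines $\mathcal M_g$, a weight $w_g$ and an integer deadline $d_g$. It owns $d_g|\mathcal M_g|$ jobs, all with that eligibility set, weight and deadline. The root has all the machines and weight 1.

A node $g$ of depth less than $h$ has children of types $1,\dots,L$, whose machine sets are pairwise disjoint subsets of $\mathcal M_g$. The children of type $r$ together have $a_r|\mathcal M_g|$ machines. Each of them has deadline $\kappa_rd_g$ and weight $\omega(\kappa_r)w_g$.

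To fix the sizes, choose an integer $\Lambda\ge2$ such that all $\Lambda a_r$ and $\Lambda\kappa_r$ are integers, and give the root deadline $\Lambda^h$. All deadlines are then integers. The weights that occur are the products of at most $h$ factors $\omega(\kappa_r)$. List their distinct values as $W_0<W_1<\cdots$, and give every node of weight $W_k$ exactly $\Lambda^k$ machines. If its children of type $r$ have weight $W_{k'}$, then $k'<k$, and the required number $a_r\Lambda^{k-k'}$ of these children is an integer. This input has both properties in the statement.

*The deadlines are admissible.* It suffices to consider integer $t$. The maximal sets $\mathcal M_g$ inside any $\mathcal U\subseteq\mathcal M$ are disjoint. By (4), it is therefore enough to show that the subtree of each node $g$ owns at most $t|\mathcal M_g|$ jobs with deadline at most $t$.

We use induction from the leaves. If $t<d_g$, there are no such jobs. Otherwise, let $r\ge0$ be the largest index with $\kappa_rd_g\le t$. Children of type greater than $r$ contribute nothing, so the count is at most

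$$d_g|\mathcal M_g|+t(a_1+\dots+a_r)|\mathcal M_g|=\Bigl(d_g+t-\frac t{\kappa_r}\Bigr)|\mathcal M_g|\le t|\mathcal M_g|. \tag{11}$$

By Lemma 3.2, $\mathrm{LP}\le D$, where $D=\sum_jw_jd_j$. Node $g$ contributes $D_g=w_gd_g^2|\mathcal M_g|$ to this sum. If $D_0$ is the contribution of the root, then

$$D=D_0(1+\beta+\dots+\beta^h),\qquad\beta=\sum_{r=1}^La_r\kappa_r^2\,\omega(\kappa_r).$$

*The dual solution.* Put $u_j=zw_jd_j$, so that $\sum_ju_j=zD$. The jobs of node $g$ draw the function $\ell_g(t)=w_g(zd_g-t)^+$. The nodes whose sets contain machine $i$ form a path $g_0,g_1,\dots$ from the root, and

$$v_i\le\ell_{g_0}+\sum_{k\ge1}(\ell_{g_k}-\ell_{g_{k-1}})^+.$$

Let $g'$ be a child of $g$ of type $r$. By the choice of $\omega$, their lines cross at $t=c\kappa_rd_g$, at height $w_gd_g(z-c\kappa_r)>0$. The line of $g'$ is the flatter one. The region below $\ell_{g'}$ and above $\ell_g$ is thus a triangle of this height with base $[zd_g,\,z\kappa_rd_g]$. Summing these areas over all machines gives

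$$\sum_i\int_0^\infty v_i(t)\,dt\le\frac{z^2}2D_0+\gamma D,\qquad\gamma=\frac z2\sum_{r=1}^La_r(\kappa_r-1)(z-c\kappa_r).$$

By (10),

$$\frac{\mathrm{OPT}}{\mathrm{LP}}\ge\frac{\mathrm{OPT}}D\ge z-\gamma-\frac{z^2}{2(1+\beta+\dots+\beta^h)}. \tag{12}$$

*The limit.* Keep $h$ fixed, and let $\kappa_L\to R$ while $\max_r(\kappa_r-\kappa_{r-1})\to0$. Since $a_r=\int_{\kappa_{r-1}}^{\kappa_r}\kappa^{-2}\,d\kappa$, the identities (9) give

$$\beta\to\int_1^R\frac{R-\kappa}{\kappa(R-1)}\,d\kappa=\frac{Rx-(R-1)}{R-1}=1$$

and

$$\gamma\to\frac z{2x}\int_1^R\frac{(\kappa-1)(R-\kappa)}{\kappa^2}\,d\kappa=\frac z{2x}\bigl((R+1)x-2(R-1)\bigr)=\frac z2.$$

The right-hand side of (12) therefore tends to $\rho-z^2/(2h+2)$. Letting $h\to\infty$ completes the proof. □

Most of the gap remains if every two eligibility sets must be comparable. We have not determined the exact value in this case.

**Proposition 3.5.** *For inputs in which the eligibility sets form a chain and heavier jobs have larger sets, the gap of (3) lies between $3/2$ and $\rho$.*

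**Proof.** Only the lower bound is new. Take machines $1,\dots,m$, and let $H_m=\sum_{r\le m}1/r$. For $r=1,\dots,m$, create $K/(r(r+1))$ jobs with eligibility set $\{1,\dots,r\}$, weight $r^3$ and deadline $d_r=K(r+1)/(4r^3)$. Choose $K>0$ so that all these numbers are integers.

The deadlines decrease with $r$. For $a\le b$, the number of jobs in groups $a,\dots,b$ is

$$K\Bigl(\frac1a-\frac1{b+1}\Bigr)\le\frac{K(b+1)}{4a^2}\le b\,d_a,$$

where the first step is the inequality of arithmetic and geometric means. By (4), the deadlines are admissible, and so $\mathrm{LP}\le K^2H_m/4$.

Give each job of group $r$ the price $3Kr/4$. Then $v_i(t)$ is at most the maximum of $(3Kr/4-r^3t)^+$ over real $r\ge i$. This maximum is $K^{3/2}/(4\sqrt t)$ for $0<t\le K/(4i^2)$ and $(3Ki/4-i^3t)^+$ afterwards. Its integral is $K^2/(4i)+K^2/(8i)$. By (10),

$$\mathrm{OPT}\ge\frac{3K^2}4(H_m-1)-\frac{3K^2}8H_m=\frac{3K^2}8(H_m-2).$$

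Letting $m\to\infty$ gives the claim. □

It remains to flip back to the original problem.

**Corollary 3.6.** *There is a polynomial-time randomized ordinal algorithm for $P|\mathcal M_j|\sum C_j$ whose expected cost is at most $\rho$ times the optimum. No randomized ordinal algorithm has a smaller ratio, even if the eligibility sets are nested and their sizes are ordered in the same way as the processing times.*

**Proof.** The greedy vector $d$ depends only on the eligibility sets and the order of the jobs, and it can be computed by bipartite matching. Let $A$ be the assignment used by the random schedule of Theorem 3.3. Then

$$\mathbb E[F_k(A)]\le\sum_{j\le k}\mathbb E[C_j]\le\rho\sum_{j\le k}d_j=\rho f([k]),$$

and Lemma 2.1 gives the ratio $\rho$.

Conversely, run an ordinal algorithm of ratio $\alpha$ on an input of Theorem 3.4, with $p_j=w_j$. By Lemma 2.1, (1) and (8), its expected cost is at most $\alpha\cdot\mathrm{LP}$. That cost is at least $\mathrm{OPT}$, so $\alpha\ge\rho$. □

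Randomization can be removed at an additive cost, by rounding in the manner of Shmoys and Tardos [15].

**Corollary 3.7.** *There is a polynomial-time deterministic ordinal algorithm for $P|\mathcal M_j|\sum C_j$ whose cost is at most $\rho\cdot\mathrm{OPT}+\sum_jp_j$.*

**Proof.** Let $\bar n_{ik}=\mathbb E[n_{ik}]$ for the random assignment $A$ above. For each machine $i$, form a directed path from $(i,1)$ through $(i,n)$ to a common sink, and give the arc leaving $(i,k)$ capacity $\lceil\bar n_{ik}\rceil$. Job $j$ supplies one unit of flow, which may enter at $(i,j)$ for any $i\in\mathcal M_j$.

The marginals of $A$ form a feasible flow, so there is an integral one. It defines an assignment $A'$ with $n'_{ik}\le\bar n_{ik}+1$. By convexity,

$$F_k(A')=k+\sum_i\frac{n'_{ik}(n'_{ik}-1)}2\le k+\sum_i\frac{\bar n_{ik}(\bar n_{ik}+1)}2\le k+\rho f([k]).$$

Now apply (1) and $\sum_kk(p_k-p_{k+1})=\sum_jp_j$. □

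## 4. Extensions

The rounding and the tree construction both adapt to other unit-job problems. We give three examples.

### 4.1. Uniform machines

Let machine $i$ have speed $s_i>0$, so that its $k$th slot ends at time $k/s_i$, and define $f$ accordingly. Without eligibility constraints, the subset inequalities remain exact [4,12]. With eligibility constraints, however, speeds make the gap strictly larger than $\rho$. The two bounds that we obtain do not match.

**Theorem 4.1.** *The gap of (3) for $Q|\mathcal M_j,p_j=1|\sum w_jC_j$ is at least $3-\frac98(\ln3)^2=1.642\ldots$ and at most $e-1=1.718\ldots$.*

**Proof.** Put $b_t(\mathcal U)=\sum_{i\in\mathcal U}\lfloor ts_i\rfloor$. Then (4)–(8) and Lemma 3.2 hold with the same proofs, except that the greedy vector $d$ need not be integral.

For the upper bound, choose for each real $y>0$ an assignment $A_y$ that completes the jobs with $d_j\le y$ by time $y$. We may take $A_y$ to change only at the values $d_j$. Spread job $j$ over $[d_j,ed_j]$ with density $1/y$. Send the mass at $y$ to slot $\lfloor ys_i\rfloor$ of machine $i=A_y(j)$. This slot number is at least 1, because $A_y$ completes $j$ on $i$ by time $y$.

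Slot $k$ of machine $i$ receives at most

$$\int_{k/s_i}^{(k+1)/s_i}\frac ky\,dy=k\ln\Bigl(1+\frac1k\Bigr)<1.$$

The mass at $y$ finishes by time $y$, so job $j$ has mean completion time at most $(e-1)d_j$. We decompose into matchings as before.

For the lower bound, use the tree of Theorem 3.4 on unit-speed machines, with

$$z=3,\qquad c=\tfrac34\ln3<1,\qquad\kappa_L=3,\qquad a_L=1/\kappa_{L-1}.$$

The formulas for $\omega$ and for $a_1,\dots,a_{L-1}$ are unchanged, and now $\sum_ra_r=1$. In addition, give each job $j$ a private machine of speed $1/(3d_j)$.

To check admissibility at an integer time $t$, put every job with $3d_j\le t$ on its private machine, and apply the induction to the remaining jobs. If $t\ge3d_g$, node $g$ owns no remaining job, and the bound follows from the bounds for its children. If $d_g\le t<3d_g$, then $r<L$ and (11) applies.

Since $u_j=3w_jd_j$, the function $v_i$ of a private machine vanishes at the end of each of its slots. Private machines thus contribute nothing to the dual bound, and (12) remains valid. As the partition of $[1,3]$ is refined, the identity $3\ln3=4c$ gives

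$$\beta\to\int_1^3\omega(\kappa)\,d\kappa+3\omega(3)=\frac{2c}{3-c}+\frac{3-3c}{3-c}=1$$

and

$$\gamma\to\frac32\left(\int_1^3\frac{(\kappa-1)(3-c\kappa)}{\kappa^2}\,d\kappa+2(1-c)\right)=\frac32\,c\ln3=\frac98(\ln3)^2.$$

Letting $h\to\infty$ completes the proof. □

### 4.2. Powers of completion times

Return to machines of equal speed, and take the objective $\sum w_jC_j^q$. Let $f_q(\mathcal S)$ be the minimum of $\sum_{j\in\mathcal S}C_j^q$ over all schedules. The corresponding LP minimizes $\sum w_jY_j$ subject to $\sum_{j\in\mathcal S}Y_j\ge f_q(\mathcal S)$ for all $\mathcal S\subseteq\mathcal N$.

**Theorem 4.2.** *For every integer $q\ge1$, the gap of this LP for $P|\mathcal M_j,p_j=1|\sum w_jC_j^q$ is exactly*

$$\rho_q=\min_{x>0}\frac{e^{qx}-1}{q\,x^{q+1}}.$$

**Proof.** By Theorem 3.4, we may assume $q\ge2$. The argument for (5) gives $f_q(\mathcal S)=\int_0^\infty qt^{q-1}\delta_t(\mathcal S)\,dt$. As in Lemma 3.2, the vector $(d_j^q)$ is then feasible for every admissible $d$. For the greedy vector we have $f_q([j])-f_q([j-1])=d_j^q$, so $(d_j^q)$ is optimal when the weights are sorted.

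In this proof, let $x$ be the minimizer defining $\rho_q$ and let $R=e^x$. Then $x$ is the unique positive root of $x=(1+1/q)(1-e^{-qx})$, which yields

$$\Bigl(\frac Rx\Bigr)^q=(q+1)\rho_q,\qquad\int_1^R\frac{R^q-y^q}y\,dy=R^q-1=q\,x^{q+1}\rho_q. \tag{13}$$

We have $x>1$ because $e^q>q+1$. Also $x=1.410\ldots$ for $q=2$, and $x<4/3$ for $q\ge3$. On the range $1<x<1.42$, we have $2x<2x^2<e^x<3x$.

For the upper bound, repeat the proof of Theorem 3.3 with $\sigma(y)=\max\{1,\lfloor y/x\rfloor\}$. Now $I_1=\ln(2x^2)<x$, and $I_k\le x$ for $k\ge2$. If $d_j\ge2$, then $\sigma(y)\le y/x$ throughout $[d_j,Rd_j]$, so

$$\mathbb E[C_j^q]\le\int_{d_j}^{Rd_j}\Bigl(\frac yx\Bigr)^q\frac{dy}{xy}=\rho_qd_j^q.$$

If $d_j=1$, the job uses only slots 1 and 2, and it uses slot 1 with probability $\ln(2x)/x\ge\ln2>2/3$. Hence

$$\mathbb E[C_j^q]\le\frac{2+2^q}3\le\frac{e^q}{q+1}\le\rho_q.$$

The middle inequality holds at $q=2$. Each increase of $q$ by one at most doubles its left side and more than doubles its right side. The last inequality follows from (13) and $R/x\ge e$.

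For the lower bound, use the tree of Theorem 3.4 with the present $R$ and with

$$\omega(\kappa)=\frac{R^q-\kappa^q}{\kappa^q(R^q-1)}.$$

The deadlines are admissible as before. Put $D_g=w_gd_g^{q+1}|\mathcal M_g|$, so that $\mathrm{LP}\le D=\sum_gD_g$. Take $u_j=w_j(Rd_j/x)^q$, so that $\sum_ju_j=(q+1)\rho_qD$. Inequality (10) holds with $t^q$ in place of $t$ in the definition of $v_i$, and node $g$ now draws the curve $w_g((Rd_g/x)^q-t^q)^+$.

Where they are positive, these curves are linear in $t^q$. The curves of $g$ and of a child of type $r$ cross at $t=\kappa_rd_g/x$, and the child's curve is the higher one afterwards. With $J(\kappa)=\int_\kappa^R(R^q-y^q)\,dy$, the area that the child adds on each of its machines is

$$w_g\,(d_g/x)^{q+1}\bigl(\kappa_r^{q+1}\omega(\kappa_r)J(1)-J(\kappa_r)\bigr).$$

The root contributes total area $x^{-q-1}J(0)D_0$. By (13), the analogues of $\beta$ and $\gamma$ satisfy

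$$\beta\to\int_1^R\kappa^{q-1}\omega(\kappa)\,d\kappa=1$$

and

$$\gamma\to x^{-q-1}\left(J(1)-\int_1^R\frac{J(\kappa)}{\kappa^2}\,d\kappa\right)=x^{-q-1}\int_1^R\frac{R^q-y^q}y\,dy=q\rho_q.$$

Since $D_0/D\to1/(h+1)$, letting $h\to\infty$ shows that the gap is at least $(q+1)\rho_q-q\rho_q=\rho_q$. □

### 4.3. Matroid constraints

Under eligibility constraints, the sets of unit jobs that can run in the same period are the independent sets of a transversal matroid. Now allow any loopless matroid on $\mathcal N$, with rank function $\operatorname{rk}$. A schedule partitions $\mathcal N$ into independent sets, one for each period $1,2,\dots$. Minimizing $\sum w_jC_j$ is then weighted sum coloring of the matroid.

Let $\delta_t(\mathcal S)$ again be the least number of jobs of $\mathcal S$ unfinished at time $t$, and take (5) as the definition of $f$. The inequalities in (3) are then valid.

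**Theorem 4.3.** *For weighted sum coloring of loopless matroids, the gap of (3) is exactly $\rho$.*

**Proof.** The lower bound follows from Theorem 3.4. For the upper bound, we use the matroid union theorem [13]: the largest subset of $\mathcal S$ that can be covered by $k$ independent sets has size $\min_{\mathcal U\subseteq\mathcal N}(|\mathcal S\setminus\mathcal U|+k\operatorname{rk}(\mathcal U))$. Hence (4) holds with $\mathcal U\subseteq\mathcal N$, $\mathcal S[\mathcal U]=\mathcal S\cap\mathcal U$ and $b_t(\mathcal U)=\lfloor t\rfloor\operatorname{rk}(\mathcal U)$. Inequality (7) follows because rank is submodular and monotone. So Lemma 3.2 and (8) carry over.

Spread the jobs as in Theorem 3.3, and let $\xi_{jk}$ be the mass of job $j$ with $\sigma(y)=k$. By admissibility, any $\mathcal U\subseteq\mathcal N$ contains at most $\lfloor y\rfloor\operatorname{rk}(\mathcal U)$ jobs with $d_j\le y$. Therefore

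$$\sum_{j\in\mathcal U}\xi_{jk}\le\frac{I_k}x\operatorname{rk}(\mathcal U)\le\operatorname{rk}(\mathcal U),\qquad\sum_k\xi_{jk}=1.$$

Thus $\xi$ lies in two independent set polytopes. The first belongs to the direct sum of one copy of the matroid per period. The second belongs to the partition matroid that allows one period per job. By Edmonds' theorem [13], the intersection of two such polytopes is the convex hull of the common independent sets. Every set with positive coefficient in a decomposition of $\xi$ covers all jobs, so we obtain a random schedule with $\mathbb E[C_j]=\sum_kk\,\xi_{jk}\le\rho\,d_j$. □

## References

[1] T. Bosman, M. van Ee, E. Ergen, C. Imreh, A. Marchetti-Spaccamela, M. Skutella, L. Stougie, Total completion time scheduling under scenarios, arXiv:2402.19259, 2024.

[2] J. Bruno, E.G. Coffman Jr., R. Sethi, Scheduling independent tasks to reduce mean finishing time, Commun. ACM 17 (1974) 382–387.

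[3] S. Chakrabarti, C.A. Phillips, A.S. Schulz, D.B. Shmoys, C. Stein, J. Wein, Improved scheduling algorithms for minsum criteria, in: Automata, Languages and Programming, Lecture Notes in Computer Science, vol. 1099, Springer, 1996, pp. 646–657.

[4] W.-H. Cho, D. Shmoys, S. Henderson, SPT optimality (mostly) via linear programming, Oper. Res. Lett. 51 (2023) 99–104.

[5] I. DeHaan, Z. Friggstad, Approximate minimum sum colorings and maximum $k$-colorable subgraphs of chordal graphs, arXiv:2406.18835, 2024.

[6] W.L. Eastman, S. Even, I.M. Isaacs, Bounds for the optimal scheduling of $n$ jobs on $m$ processors, Manag. Sci. 11 (1964) 268–279.

[7] M.M. Halldórsson, G. Kortsarz, H. Shachnai, Sum coloring interval and $k$-claw free graphs with application to scheduling dependent jobs, Algorithmica 37 (2003) 187–209.

[8] N.J.A. Harvey, R.E. Ladner, L. Lovász, T. Tamir, Semi-matchings for bipartite graphs and load balancing, J. Algorithms 59 (2006) 53–78.

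[9] W.A. Horn, Minimizing average flow time with parallel machines, Oper. Res. 21 (1973) 846–847.

[10] W.-P. Liu, J.B. Sidney, A. van Vliet, Ordinal algorithms for parallel machine scheduling, Oper. Res. Lett. 18 (1996) 223–232.

[11] M. Queyranne, Structure of a simple scheduling polyhedron, Math. Program. 58 (1993) 263–285.

[12] M. Queyranne, A.S. Schulz, Scheduling unit jobs with compatible release dates on parallel machines with nonstationary speeds, in: Integer Programming and Combinatorial Optimization, Lecture Notes in Computer Science, vol. 920, Springer, 1995, pp. 307–320.

[13] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[14] L.S. Shapley, Complements and substitutes in the optimal assignment problem, Nav. Res. Logist. Q. 9 (1962) 45–48.

[15] D.B. Shmoys, É. Tardos, An approximation algorithm for the generalized assignment problem, Math. Program. 62 (1993) 461–474.
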